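\documentclass[twocolumn,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tgo}[1]{t_{\mathrm{go}_{#1}}}
\newcommand{\Emin}{\underline{E}}
\newcommand{\Emax}{\overline{E}}

\begin{document}
\title{A Short Proof of Predefined-Time Consensus in Time-to-Go over Switched Dynamic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Sinha and Kumar on predefined-time consensus in time-to-go over a network that switches among connected undirected graphs. The proof bounds the nonlinear coupling from below by a single power, using the inequality of arithmetic and geometric means, and then integrates one scalar inequality. It allows unequal gains and attains the published gain constant, in which the smallest edge count may even be replaced by the square root of the largest. We read the theorem as its original proof does, with an attractive coupling and a Euclidean bound on the rate of the uncertainty. The printed statement is false without these readings. For a componentwise bound, we determine exactly when consensus is guaranteed. Simultaneous capture, meaning that all times-to-go vanish together, follows provided the command can be realized until the first capture and that capture occurs after the predefined time.
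\end{abstract}

\section{Introduction}\label{sec:intro}
Vehicles that must reach a point together can coordinate through a single scalar each, the time-to-go \cite{Jeon}. Simultaneous arrival then becomes a consensus problem with a deadline, since agreement is useful only if it precedes the first arrival.

Linear protocols reach agreement asymptotically, also over switching graphs \cite{OSM}. Finite-time protocols \cite{WangXiao} reach it exactly, at a time that depends on the initial state. Fixed-time stability \cite{Polyakov} removes this dependence, and the settling-time formula of \cite{Enhancing} makes the deadline a design parameter. On this basis, Aldana-L\'opez et al.\ proposed a robust predefined-time protocol for switched networks \cite[Theorem~6]{Robust}. Sinha and Kumar \cite[Theorem~1]{SK} applied it to three-dimensional engagements with an uncertain time-to-go. Their theorem is the subject of this paper.

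The proofs in \cite{Robust,SK} differentiate a Euclidean norm and then use a convexity lemma for the coupling, Jensen's inequality, a comparison of norms, and a Lyapunov characterization of predefined-time stability. It is important to note that Jensen's inequality brings in the edge count of the active graph. This justifies a gain proportional to the largest edge count $\Emax$, whereas both theorems are stated with the smallest, $\Emin$. The later treatment of the undisturbed problem in \cite[Theorem~3]{Dynamic} has the factor $\Emax^2/\Emin$ for this coupling. Moreover, all three proofs attach the gains to edges, while the protocols attach them to vertices.

We keep the norm-type Lyapunov function of these works and replace the convexity argument by one elementary inequality. Our focus is on
\begin{itemize}
\item proving the theorem without Jensen's inequality, the convexity lemma, or any stability theorem,
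\item attaining the stated factor $\Emin$, and in fact $\sqrt{\Emax}\le\Emin$, with unequal vertex gains, and
\item identifying exactly when the conclusion on consensus survives a componentwise bound on the uncertainty rate.
\end{itemize}

Read literally, the statement in \cite{SK} is false in three respects, so we fix its reading here. First, the printed command has a repulsive sign. We use the attractive sign that appears in its proof. Second, the uncertainty rate is bounded componentwise in the assumptions of \cite{SK}, but its proof needs a Euclidean bound, as in \cite{Robust}. Theorem~\ref{thm:main} treats the Euclidean bound with the published constants. Theorem~\ref{thm:cut} covers every choice of parameters for which the consensus claim is true under the componentwise bound. Third, capture does not hold for every initial geometry. The proof in \cite{SK} takes for granted that the command can be realized and that the engagement outlasts the consensus time, and we assume both explicitly. As in \cite{SK}, capture means that the time-to-go vanishes.

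Several ingredients are borrowed. Bounding a sum of powers below by a tangent monomial is the condensation device of geometric programming \cite{Duffin}. Estimates of power sums by the Euclidean norm are standard in this area; see \cite{WangXiao} and \cite[Lemma~5]{Dynamic}. Weighting the agents by their inverse gains goes back at least to \cite{OSM}. Cut conditions for sign couplings appear in \cite{TV,Coraggio}, and Theorem~\ref{thm:cut} adapts the level-set argument of \cite{TV}.

Section~\ref{sec:background} sets up the problem, and Section~\ref{sec:main} contains the proofs. Section~\ref{sec:examples} gives counterexamples to the three literal readings, and Section~\ref{sec:conclusions} concludes.

\section{Background and Problem Formulation}\label{sec:background}
Consider $n\ge2$ interceptors and a stationary target. The $i$th interceptor has range $r_i$, constant speed $v_i$, and lateral acceleration $\mathbf a_i$. Its velocity makes the angle $\sigma_i$ with the unit line-of-sight vector $\mathbf e_i$, so that
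\[
\dot r_i=-v_i\cos\sigma_i,\quad
\frac{d}{dt}\cos\sigma_i=-\frac{v_i\sin^2\sigma_i}{r_i}+\frac{\mathbf e_i^\top\mathbf a_i}{v_i}.
\]
The time-to-go is modeled in \cite{SK} by
\begin{equation}\label{eq:tgo}
\tgo{i}=\frac{r_i}{v_i}\left(1+\frac{\sin^2\sigma_i}{4N_i-2}\right)+w_i,\qquad N_i>2,
\end{equation}
where $w_i$ is an unknown error. Put $\xi_i=\tgo{i}+t$. This differs from the error variable of \cite{SK} by a constant common to all $i$. Differentiation gives
\begin{equation}\label{eq:open}
\dot\xi_i=1-\cos\sigma_i\left(1-\frac{\sin^2\sigma_i}{4N_i-2}\right)+U_i+\dot w_i,
\end{equation}
where $U_i=-2r_i\cos\sigma_i\,\mathbf e_i^\top\mathbf a_i/\big(v_i^2(4N_i-2)\big)$ is the effective command.

\begin{assumption}\label{asm:graph}
The active graph is selected from a finite family of connected, simple, undirected graphs on $\mathcal V=\{1,\dots,n\}$, with finitely many switches in each bounded time interval.
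\end{assumption}

\begin{assumption}\label{asm:w}
Each $w_i$ is continuously differentiable and satisfies $|w_i|\le w_{\max}$, where $w_{\max}>0$.
\end{assumption}

Let $\mathcal N_i$ be the set of current neighbors of $i$. Over the family of graphs, let $\Emin$ and $\Emax$ be the smallest and largest edge counts, and let $\lambda>0$ be the smallest algebraic connectivity. A connected graph has at least $n-1$ edges, so
\begin{equation}\label{eq:count}
\Emax\le n(n-1)/2\le(n-1)^2\le\Emin^2.
\end{equation}
For an edge $e=\{i,j\}$ of the active graph, write $f_e=|\xi_i-\xi_j|$. Expanding $\xi$ in an orthonormal eigenbasis of the Laplacian $\mathcal L$ gives
\begin{equation}\label{eq:rayleigh}
\sum_e f_e^2=\xi^\top\mathcal L\xi\ge\lambda\min_{c\in\mathbb R}\sum_i(\xi_i-c)^2.
\end{equation}

The coupling is built from
\[
g(s)=(\alpha s^p+\beta s^q)^k,\qquad s\ge0,
\]
where $\alpha,\beta,p,q,k>0$ and $kp<1<kq$. The substitution $y=(\beta/\alpha)s^{q-p}$ turns the following integral into Euler's beta integral, as in \cite{Enhancing}:
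\begin{equation}\label{eq:gamma}
\gamma:=\int_0^\infty\!\frac{ds}{g(s)}
=\frac{\Gamma\big(\frac{1-kp}{q-p}\big)\Gamma\big(\frac{kq-1}{q-p}\big)}{\alpha^k\,\Gamma(k)\,(q-p)}
\Big(\frac{\alpha}{\beta}\Big)^{\frac{1-kp}{q-p}}.
\end{equation}
The right side is the constant in the gain condition of \cite{SK}, whose fraktur and script parameters we have renamed.

With gains $P_i>0$ and $\mu\ge0$, the command is
\begin{align}
U_i={}&P_i\sum_{j\in\mathcal N_i}\big[g(|\xi_j-\xi_i|)+\mu\big]\sign(\xi_j-\xi_i)\nonumber\\
&-1+\cos\sigma_i\left(1-\frac{\sin^2\sigma_i}{4N_i-2}\right),\label{eq:U}
\end{align}
and \eqref{eq:open} becomes
\begin{equation}\label{eq:closed}
\dot\xi_i=P_i\sum_{j\in\mathcal N_i}\big[g(|\xi_j-\xi_i|)+\mu\big]s_{ij}+\dot w_i.
\end{equation}
Here $s_{ij}=-s_{ji}\in[-1,1]$, and $s_{ij}=\sign(\xi_j-\xi_i)$ whenever $\xi_j\ne\xi_i$. A solution is a locally absolutely continuous function, starting at $t=0$, that satisfies \eqref{eq:closed} almost everywhere for some such $s_{ij}(t)$. This includes all Filippov solutions \cite{Filippov}.

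Fix a consensus time $T_s>0$. The times-to-go are initially positive, and we let $T_f\in(0,\infty]$ be the first time at which one of them vanishes. The next assumption is used only for the conclusion on capture.

\begin{assumption}\label{asm:real}
The lateral accelerations realize \eqref{eq:U}, so that \eqref{eq:closed} holds until $T_f$, and $T_f>T_s$.
\end{assumption}

\begin{problem*}
Show that the gains of \cite{SK} force the times-to-go to agree from $T_s$ onward and, under Assumption~\ref{asm:real}, to vanish together at a finite time.
\end{problem*}

\section{Consensus and Simultaneous Target Capture}\label{sec:main}
The only property of the formula for $g$ that we need, apart from \eqref{eq:gamma}, is that $g$ lies above a power that touches it at any prescribed point. This gives the following estimate.

\begin{lemma}\label{lem:key}
Let $K,z>0$. If $f_1,\dots,f_E\ge0$ satisfy $\sum_e f_e^2\ge K^2z^2$ and $E\le K^2$, then
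\[
\sum_e f_e\,g(f_e)\ge Kz\,g(z).
\]
\end{lemma}
\begin{proof}
Put $\theta=\alpha z^p/(\alpha z^p+\beta z^q)$ and $\nu=k(\theta p+(1-\theta)q)>0$. By the weighted inequality of arithmetic and geometric means,
\[
g(zu)=g(z)\big(\theta u^p+(1-\theta)u^q\big)^k\ge g(z)\,u^\nu
\]
for all $u\ge0$. With $u_e=f_e/z$, it therefore suffices to show that $\sum_e u_e^{1+\nu}\ge K$. Dropping the cross terms and using Bernoulli's inequality $y^{1+\nu}\ge y+\nu(y-1)$, we get
\begin{align*}
\Big(\sum_e u_e^{1+\nu}\Big)^2&\ge\sum_e(u_e^2)^{1+\nu}\\
&\ge\sum_e u_e^2+\nu\Big(\sum_e u_e^2-E\Big)\ge K^2.\qedhere
\end{align*}
\end{proof}

We can now prove the main result. By \eqref{eq:count}, the choice $K=\Emin$ is admissible in it, and this choice gives the gain conditions of \cite[Theorem~1]{SK}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:graph} and~\ref{asm:w} hold, and suppose that $\|\dot w(t)\|_2\le\dot w_{\max}$ for all $t$. Let $K\ge\sqrt{\Emax}$, and suppose that
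\begin{equation}\label{eq:gain}
P:=\min_iP_i\ge\frac{\gamma K}{T_s\lambda}
\end{equation}
and
\begin{equation}\label{eq:mu}
\mu\ge\frac{\dot w_{\max}}{P\sqrt\lambda}.
\end{equation}
Then every solution of \eqref{eq:closed} satisfies $\tgo{1}=\dots=\tgo{n}$ at all times $t\ge T_s$ at which it is defined, whatever the initial state and the switching signal. If Assumption~\ref{asm:real} also holds, then $T_f$ is finite and all times-to-go vanish at $T_f$.
\end{theorem}
\begin{proof}
Give agent $i$ the weight $m_i=P/P_i\le1$, and put
\[
x_i=\xi_i-\frac{\sum_jm_j\xi_j}{\sum_jm_j},\qquad V=\Big(\sum_im_ix_i^2\Big)^{1/2}.
\]
The weighted mean minimizes $\sum_im_i(\xi_i-c)^2$ over $c$. Since $m_i\le1$, \eqref{eq:rayleigh} gives
\begin{equation}\label{eq:poincare}
\sum_ef_e^2\ge\lambda V^2.
\end{equation}
Since $\sum_im_ix_i=0$, we have $V\dot V=\sum_im_ix_i\dot\xi_i$ almost everywhere. Substituting \eqref{eq:closed} and pairing the two ends of each edge yields
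\begin{equation}\label{eq:energy}
V\dot V=-P\sum_ef_e\big[g(f_e)+\mu\big]+\sum_im_ix_i\dot w_i.
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:mu}, and \eqref{eq:poincare},
\begin{equation}\label{eq:absorb}
\sum_im_ix_i\dot w_i\le V\dot w_{\max}\le P\mu\sqrt\lambda\,V\le P\mu\sum_ef_e.
\end{equation}
Hence $V\dot V\le-P\sum_ef_eg(f_e)$, and $V$ is nonincreasing.

Now put $z=\sqrt\lambda\,V/K$. Wherever $z>0$, \eqref{eq:poincare} allows us to apply Lemma~\ref{lem:key}, which gives $V\dot V\le-PKz\,g(z)$. As $V\dot V=K^2z\dot z/\lambda$, this reads
\[
\dot z\le-\frac{P\lambda}{K}\,g(z)\le-\frac{\gamma}{T_s}\,g(z).
\]
If $z(t)>0$, then $z>0$ throughout $[0,t]$, and integration gives
\[
\frac{\gamma t}{T_s}\le\int_{z(t)}^{z(0)}\frac{ds}{g(s)}<\gamma.
\]
Thus $z(t)=0$ for $t\ge T_s$, which is the asserted consensus.

Finally, multiplying \eqref{eq:closed} by $m_i$ and summing shows that $\sum_im_i(\tgo{i}+t-w_i)$ is constant. Since $w$ is bounded, the times-to-go cannot all stay positive forever. Under Assumption~\ref{asm:real}, $T_f$ is therefore finite. At $T_f>T_s$ the times-to-go are equal and one of them vanishes, so all of them do.
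\end{proof}

This completes the proof of the main theorem. The switching needs no separate argument, because $V$ does not depend on the graph.

One may notice that for $K=\Emax$, the factor that the Jensen argument supports, even Lemma~\ref{lem:key} is unnecessary. By \eqref{eq:poincare}, some edge has $f_e\ge\zeta:=V\sqrt{\lambda/\Emax}$. Keeping only this edge gives $V\dot V\le-P\zeta g(\zeta)$, that is, $\dot\zeta\le-(P\lambda/\Emax)\,g(\zeta)$.

It is also worth recording what capture means for the ranges. If $r_i=0$ at a time $t\ge T_s$, then consensus and \eqref{eq:tgo} give
\[
\frac{r_j}{v_j}\left(1+\frac{\sin^2\sigma_j}{4N_j-2}\right)=w_i-w_j
\]
for every $j$. Hence $r_j\le v_j|w_i-w_j|$, and the ranges vanish together exactly when the errors agree at that time. In particular, they do so if the errors vanish at arrival.

We now turn to the componentwise bound $|\dot w_i|\le\dot w_{\max}$. Theorem~\ref{thm:main} applies to it once the right side of \eqref{eq:mu} is multiplied by $\sqrt n$. The same proof also gives the exact threshold. For $S\subset\mathcal V$, let $m(S)=\sum_{i\in S}P/P_i$, and let $|\partial S|$ be the number of edges that join $S$ to its complement $S^c$.

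\begin{theorem}\label{thm:cut}
Fix a family of graphs as in Assumption~\ref{asm:graph}, gains satisfying \eqref{eq:gain} with $K\ge\sqrt{\Emax}$, and $\dot w_{\max}>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every solution of \eqref{eq:closed} is in consensus for $t\ge T_s$, for every admissible switching signal and every $w$ that satisfies Assumption~\ref{asm:w} and $\max_i|\dot w_i|\le\dot w_{\max}$.
\item[(b)] For every graph in the family and every nonempty proper subset $S$ of $\mathcal V$,
\begin{equation}\label{eq:cut}
P\mu\,|\partial S|\ge2\dot w_{\max}\frac{m(S)\,m(S^c)}{m(\mathcal V)}.
\end{equation}
\end{enumerate}
If these conditions hold, then for every such $w$ the conclusion of Theorem~\ref{thm:main} on capture holds under Assumption~\ref{asm:real}.
\end{theorem}
\begin{proof}
Let $h^S=\mathbf 1_S-\big(m(S)/m(\mathcal V)\big)\mathbf 1$. Then
\[
\sum_im_ih_i^S=0,\qquad\sum_im_i|h_i^S|=\frac{2m(S)m(S^c)}{m(\mathcal V)}.
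\]

Assume (b). Write $\xi=c\mathbf 1+\sum_Sa_S\mathbf 1_S$, where $S$ runs over the nonempty proper upper level sets of $\xi$ and the $a_S>0$ are the gaps between consecutive values. Then $x=\sum_Sa_Sh^S$. Since these sets are nested, $\sum_ef_e=\sum_Sa_S|\partial S|$. Therefore \eqref{eq:cut} gives
\[
\sum_im_ix_i\dot w_i\le\dot w_{\max}\sum_Sa_S\sum_im_i|h_i^S|\le P\mu\sum_ef_e.
\]
This replaces \eqref{eq:absorb}, the only step in the proof of Theorem~\ref{thm:main} that used \eqref{eq:mu} or the bound on $\dot w$. Both (a) and the conclusion on capture follow.

Assume (a). Fix $S$ and keep one graph active. Choose an admissible $w$ with $\dot w_i=\dot w_{\max}$ on $S$ and $\dot w_i=-\dot w_{\max}$ on $S^c$ during a short interval after $T_s$. A Filippov solution exists locally \cite{Filippov}. It continues for all time, because \eqref{eq:energy} gives $\dot V\le\|\dot w\|_2$ and $\sum_im_i(\xi_i-w_i)$ is constant. By (a), the $\xi_i$ agree on the chosen interval, and so do the $\dot\xi_i$ almost everywhere. Multiplying \eqref{eq:closed} by $m_ih_i^S$ and summing, we obtain
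\[
0=P\mu\sum_{i\in S}\ \sum_{j\in\mathcal N_i\setminus S}s_{ij}+2\dot w_{\max}\frac{m(S)m(S^c)}{m(\mathcal V)}.
\]
Since $s_{ij}\ge-1$, this implies \eqref{eq:cut}.
\end{proof}

\section{Examples}\label{sec:examples}
We now show that the three qualifications in Section~\ref{sec:intro} are needed. In each example there are two agents, joined by one edge, with $P_1=P_2=P$. Thus $\Emin=\Emax=1$ and $\lambda=2$.

\begin{example}[The sign]
The command printed in \cite{SK} has $-P_i$ in place of $P_i$ in \eqref{eq:U}. With that sign and $w=0$, a positive difference $\delta=\xi_1-\xi_2$ obeys $\dot\delta=2P[g(\delta)+\mu]>0$. Consensus is never reached.
\end{example}

\begin{example}[The norm]
The value $\mu=0.8\,\dot w_{\max}/P$ satisfies \eqref{eq:mu} strictly. Suppose that $\dot w_1=-\dot w_2=\dot w_{\max}$ on a short interval after $T_s$, as the componentwise bound allows. If $\xi_1=\xi_2$ on that interval, then \eqref{eq:closed} gives
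\[
0=\dot\xi_1-\dot\xi_2\ge2\dot w_{\max}-2P\mu>0,
\]
a contradiction. By Theorem~\ref{thm:cut}, the correct threshold here is $\mu\ge\dot w_{\max}/P$.
\end{example}

\begin{example}[The geometry]
Take $w=0$, $r_1(0)/v_1=10T_s$, and $r_2(0)/v_2=20T_s$. Along \eqref{eq:closed}, the sum $\tgo{1}+\tgo{2}+2t$ is constant. The bracket in \eqref{eq:tgo} is less than $7/6$, so a simultaneous capture would occur at
\[
T_f=\tfrac12\big(\tgo{1}(0)+\tgo{2}(0)\big)<17.5\,T_s.
\]
However, $|\dot r_2|\le v_2$ forces $T_f\ge20T_s$. The command therefore cannot produce a simultaneous capture from these ranges, and Assumption~\ref{asm:real} cannot be dropped.
\end{example}

\section{Conclusions}\label{sec:conclusions}
We proved the consensus theorem of \cite{SK}, with the attractive sign and a Euclidean bound on the uncertainty rate, from one weighted variance and one elementary inequality. The argument covers unequal gains and arbitrary switching among connected graphs, and it lowers the factor $\Emin$ to $\sqrt{\Emax}$. Under a componentwise bound, the same argument applies exactly when the cut condition \eqref{eq:cut} holds, and the guarantee of consensus fails otherwise. Simultaneous vanishing of the times-to-go follows under Assumption~\ref{asm:real}. We have not characterized the initial geometries for which that assumption holds.

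\end{document}
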